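\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fit}{\widehat{\Lambda}}
\newcommand{\din}{d^{\mathrm{in}}}
\newcommand{\dout}{d^{\mathrm{out}}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dev}{\operatorname{dev}}

\title{\bf The Cost of a Third Step of Diffusion:\\
A Tight Bound for Fixed-Feature\\ Log-Linear Models of Sparse Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mixed-propensity block model of Jahani, Eckles and Pentland uses $O(n)$
parameters to reproduce the number of paths of length 2 between groups in a
network of $n$ nodes. We determine how many parameters it takes to go one step
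further in the worst case. We consider directed networks with two equal groups
and degrees at most $d$, where $d$ lies between a large constant and
$n/(\log n)^5$. We allow every Poisson log-linear model that contains the
mixed-propensity model and whose features are fixed before the edges are
observed. For each $\epsilon>0$ there is a $c>0$ such that every such model with
at most $cnd$ parameters fails on some simple network: assortativity on paths of
length 3 is at least $1-\epsilon$, while the maximum likelihood fit predicts at
most $-1+\epsilon$. The same holds for each fixed longer length. The bound is
tight up to a constant factor, because $2nd+4n$ parameters suffice to reproduce
every such network exactly. Within this class, therefore, any nontrivial
guarantee at length 3 costs as much as memorizing the network. The restriction
to fixed features cannot be dropped, since four features computed from the
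observed degrees match length 3.
\end{abstract}

\section{Introduction}
\label{sec:intro}

News of an opportunity travels along paths in a social network, and a group that
few short paths lead to is likely to miss it. Assortativity \citep{newman}
measures this separation on single edges. The stochastic block model
\citep{holland} and its degree-corrected version \citep{karrer} reproduce it by
design. \citet{jahani} found that the degree-corrected model underestimates
assortativity on paths of length 2 and 3 in school networks, and attributed the
gap to brokerage, the concentration of cross-group ties on a few nodes. Their
\emph{mixed-propensity model} gives each node separate parameters for its ties
to and from each group. Its fit matches the number of paths of length 2 between
groups. In their data it is also much closer at length 3, although they give no
guarantee there.

All three models are log-linear: the logarithm of the expected number of edges
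between two nodes is a linear combination of fixed features of the pair. Length
1 is matched with a constant number of features, and length 2 with a constant
number per node. It is natural to hope that a few more per node, suitably
chosen, would match length 3 at least approximately.

We show that no choice of features does this. Take directed networks with $n$
nodes, two equal groups and degrees at most $d$, where $d$ is at least a large
constant and at most $n/(\log n)^5$. Take any Poisson log-linear model that
contains the mixed-propensity model. Its other features may be arbitrary real
numbers built from any covariates, provided that they do not depend on the
observed edges. If the model has at most $cnd$ parameters, there is a simple
network on which its prediction at length 3 is as wrong as possible: the
assortativity is nearly $+1$ and the prediction is nearly $-1$ (Theorem
\ref{thm:main}). With $2nd+4n$ parameters, on the other hand, the fit can be
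made to equal the observed network (Proposition \ref{prop:memorize}). The
worst-case cost of length 3 is thus $\Theta(nd)$, the order of the number of
edges, for every error tolerance below the trivial value 2.

The lower bound comes from a more general statement. Prescribe any pattern of
ties among finitely many latent types of nodes. Then every small extension of
the mixed-propensity model can be given a network with this pattern on which it
predicts almost the same path counts as the mixed-propensity model itself
(Theorem \ref{thm:transfer}). The additional parameters contribute nothing on
that network.

The closest earlier impossibility results concern cycles. \citet{seshadhri}
showed that low-rank dot-product models cannot place many triangles on nodes of
low degree. \citet{chan21} showed that an edge-independent model cannot generate
many triangles or other short cycles unless its samples overlap substantially.
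That obstruction does not apply to paths. A small block model on the latent
types of our networks has nearly the right path counts and almost no overlap.
The difficulty here is that a model fixed in advance does not know those types.

Known constructions that preserve longer-range structure read it from the data.
They include the $dK$-series \citep{mahadevan}, neighborhood structure
configuration models \citep{stamm}, and maximum entropy models with observed
features \citep{adriaens}. The last approach matches length 3 with four
additional parameters (Remark 3). Our bound therefore separates fixed features
from observed ones. We know of no earlier lower bound on the size of a
log-linear model that approximates path counts.

The main difficulty in the proof is that the features are arbitrary. Two simple
networks need never have the same sufficient statistics, and changing a few
edges can have a large effect on the fit. We first build a small base network
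whose fit is spread thinly over many pairs of nodes, and use that fit to absorb
all later errors. The rounding step rests on the recent proof of the Koml\'os
conjecture by \citet{guo}, in the form given by \citet{karingula}.

Section \ref{sec:background} sets out the definitions and two examples. Section
\ref{sec:model} shows that the mixed-propensity model is the smallest one that
matches length 2, and gives the upper bound. Section \ref{sec:construction}
develops the steps of the construction, and Section \ref{sec:size} combines them
into the lower bound.

\section{Background}
\label{sec:background}

\subsection{Assortativity on Longer Paths}

The $n$ nodes are split into two known groups of size $n/2$, and $g_i$ is the
group of node $i$. A \emph{weighted network} is a nonnegative $n\times n$
matrix. It is \emph{simple} if its entries are 0 or 1 and its diagonal is zero.
We write $\mathcal N(n,d)$ for the set of simple networks with all in-degrees
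and out-degrees at most $d$. With $\one_r$ the indicator vector of group $r$,
the path counts and the assortativity of a weighted network $B$ at length $k$
are
\begin{equation}
P^{(k)}_{rs}(B)=\one_r^{\top}B^k\one_s,\qquad
\rho^{(k)}(B)=\frac{\sum_r e_{rr}-\sum_r a_rb_r}{1-\sum_r a_rb_r}.
\label{eq:assort}
\end{equation}
Here $(e_{rs})$ is the table $P^{(k)}(B)$ normalized to sum to one, and $a_r$
and $b_r$ are its row and column sums. When defined, $\rho^{(k)}$ lies in
$[-1,1]$. If a fitted model has mean matrix $\Lambda$, its prediction is
$\rho^{(k)}(\Lambda)$. The appendix shows that our lower bounds are unchanged if
paths may not reuse an edge, or if predictions are obtained by sampling from the
fit, as in \citet{jahani}.

\subsection{The Mixed-Propensity Model}

The \emph{group degrees} of a matrix $B$ are
$\dout_{i,s}(B)=\sum_{j\in s}B_{ij}$ and $\din_{j,r}(B)=\sum_{i\in r}B_{ij}$. In
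the mixed-propensity model the edge counts are independent Poisson variables,
and the matrix of their logarithmic means lies in
\[
V_0=\bigl\{F:\ F_{ij}=x_{i,g_j}+y_{j,g_i}\text{ for some real arrays }x,y\bigr\}.
\]
This space has dimension $4n-4$. The maximum likelihood fit to $B$ is
\begin{equation}
B^*_{ij}=\frac{\dout_{i,g_j}(B)\,\din_{j,g_i}(B)}{P^{(1)}_{g_ig_j}(B)},
\label{eq:mp}
\end{equation}
and it has the same group degrees as $B$ \citep{jahani}.

\subsection{Two Examples}
\label{sec:examples}

The following small weighted networks show how (\ref{eq:mp}) can fail at length
3. They will serve as patterns for large simple networks.

\medskip\noindent\textbf{A bottleneck.}
Each group has four nodes: a sender, a broker, a receiver and a core. Each
sender has an edge of weight 1 to the broker of the other group. Each broker has
an edge of weight 1 to the receiver of its own group. Each core has a loop of
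weight $\eta\in(0,1)$. Call this network $W$. Paths of length $k\ge3$ stay at a
core, so $\rho^{(k)}(W)=1$.

The fit $W^*$ keeps the cross-group edges. Within a group, it joins broker to
receiver with weight $1/(1+\eta)$, broker to core and core to receiver with
weight $\eta/(1+\eta)$, and core to core with weight $\phi=\eta^2/(1+\eta)$. The
paths of length $j\ge1$ have total weight $\phi^{j-1}$ from a broker and
$\eta\phi^{j-1}$ from a core. For $r\ne s$ this gives
$P^{(k)}_{rs}(W^*)=\phi^{k-2}$ and
$P^{(k)}_{rr}(W^*)=(1+\eta)\phi^{k-1}=\eta^2\phi^{k-2}$. Hence
\begin{equation}
\rho^{(k)}(W)=1,\qquad \rho^{(k)}(W^*)=-\frac{1-\eta^2}{1+\eta^2}\qquad(k\ge3).
\label{eq:bottleneck}
\end{equation}
The model lets information pass from the brokers into the core, which it never
does in $W$.

\medskip\noindent\textbf{A regular network.}
Label the groups $\pm1$ and the nodes $(x,g,y)\in\{\pm1\}^3$, where $g$ is the
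group. For $\beta\in[-1,1]$, join $(x,g,y)$ to $(g,y,y')$ with weight
$(1+\beta xy')/2$. All in-degrees and out-degrees equal 1. Along a random path
from a uniform start, the first three groups visited are independent and
uniform, and the fourth has conditional mean $\beta$ times the first. So
$\rho^{(1)}=\rho^{(2)}=0$ and $\rho^{(3)}=\beta$. The fit (\ref{eq:mp}) is the
network with $\beta=0$, whatever the true value.

\section{Model}
\label{sec:model}

\subsection{Preliminary}

\textbf{Notation:} A \emph{dyad} is an ordered pair $e=(i,j)$, possibly with
$i=j$. For matrices we write $\langle B,F\rangle=\sum_eB_eF_e$,
$\|B\|_1=\sum_e|B_e|$ and $B(E)=\sum_{e\in E}B_e$. The entrywise product is
$\circ$, and $\one_E$ is the indicator matrix of a set of dyads. The functions
$\exp$ and $\log$ act entrywise, and logarithms are natural.

\medskip\noindent\textbf{Log-Linear Models:} A \emph{model} is a linear space
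$V$ of $n\times n$ matrices that contains the constants. Its elements are the
features, and $\dim V$ is the number of parameters. The edge counts are
independent Poisson variables with mean matrix in $\mathcal M(V)$, the closure
of $\{\exp(F):F\in V\}$.

\medskip\noindent\textbf{The Fit:} We use the standard existence theorem for
extended maximum likelihood estimates \citep{birch,lauritzen,fienberg}. For each
weighted network $Y$ there is exactly one $\fit=\fit_V(Y)\in\mathcal M(V)$ with
$\fit-Y\perp V$. It maximizes $\langle Y,\log\Lambda\rangle-\|\Lambda\|_1$ over
$\mathcal M(V)$, and so is positive wherever $Y$ is positive. In particular,
$\|\fit\|_1=\|Y\|_1$, and two networks whose difference is orthogonal to $V$
have the same fit. If $V\supseteq V_0$, then $\fit$ has the same group degrees
as $Y$.

\medskip
The next lemma is a consequence of the Pythagorean identity of \citet{csiszar}.

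\begin{lemma}
\label{lem:fit}
Let $\fit=\fit_V(Y)$.
\begin{itemize}
\item[(a)] $\langle Y,\log\fit\rangle=\langle\fit,\log\fit\rangle$, where the
sums run over the support of $\fit$.
\item[(b)] If $\Lambda\in\mathcal M(V)$ is positive wherever $Y$ is positive,
then
\[
\|\fit-\Lambda\|_1^2\le2\bigl(\|Y\|_1+\|\Lambda\|_1\bigr)
\sum_{e:\Lambda_e>0}\frac{(Y_e-\Lambda_e)^2}{\Lambda_e}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
On the support of $\fit$, the matrix $\log\fit$ is a limit of restrictions of
elements of $V$, and hence is such a restriction. This gives (a).

For (b), let $D(X\|\Lambda)=\sum_e[X_e\log(X_e/\Lambda_e)-X_e+\Lambda_e]$. If
$\Lambda=\exp(F)$ with $F\in V$, then
$D(Y\|\Lambda)-D(\fit\|\Lambda)=D(Y\|\fit)\ge0$ by (a). Since
$(\sqrt x-\sqrt y)^2\le x\log(x/y)-x+y\le(x-y)^2/y$, we obtain
\[
\sum_e\Bigl(\fit_e^{1/2}-\Lambda_e^{1/2}\Bigr)^2
\le\sum_e\frac{(Y_e-\Lambda_e)^2}{\Lambda_e}.
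\]
This passes to limits in $\mathcal M(V)$, because a term on the right with
$Y_e=0$ equals $\Lambda_e$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{Paths of Length 2}

We study models that contain $V_0$. The following proposition shows that this
loses nothing if the existing guarantee at length 2 is to be kept.

\begin{proposition}
\label{prop:minimal}
A model $V$ satisfies $P^{(2)}(\fit_V(A))=P^{(2)}(A)$ for all nonnegative
integer matrices $A$ if and only if $V\supseteq V_0$.
\end{proposition}

\begin{proof}
Sufficiency is the observation of \citet{jahani} that
$P^{(2)}_{rs}=\sum_j\din_{j,r}\dout_{j,s}$ depends only on the group degrees.

For necessity, note that the fit is homogeneous in $A$. It is also continuous,
since fits of a convergent sequence are bounded and every limit point is the
unique fit of the limit. The identity therefore holds for all weighted networks.
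Let $B\perp V$. If $A$ is strictly positive, then $A+tB$ has the same fit as $A$
for small $t$. Differentiating $P^{(2)}_{rs}(A+tB)$ at $t=0$ gives
\[
\sum_j\bigl[\din_{j,r}(B)\dout_{j,s}(A)+\din_{j,r}(A)\dout_{j,s}(B)\bigr]=0.
\]
By linearity this holds for all $A$. Taking $A$ to be the single edge $(u,v)$
gives
\[
\din_{u,r}(B)\,\one\{g_v=s\}+\one\{g_u=r\}\,\dout_{v,s}(B)=0
\qquad\text{for all }u,v,r,s.
\]
Thus all cross-group degrees of $B$ vanish, and $\din_{u,r}(B)=-\dout_{v,r}(B)$
for all $u,v\in r$. These two degrees are then constant on the group. Both sum
to the total of $B$ on $r\times r$, so both are zero. Hence $B\perp V_0$, and
$V_0\subseteq V$.
\end{proof}

\subsection{Memorizing the Network}

The upper bound uses the neighborliness of the moment curve, as in sparse
nonnegative recovery \citep{donoho}. \citet{chan20} use a similar interpolation
for low-rank graph models.

\begin{proposition}
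\label{prop:memorize}
There is a model $V\supseteq V_0$ with $\dim V\le2nd+4n$ such that
$\fit_V(A)=A$ for every $A\in\mathcal N(n,d)$.
\end{proposition}

\begin{proof}
Assign distinct real numbers $x_e$ to the dyads. Add to $V_0$ the features
$(Q(x_e))_e$ for all polynomials $Q$ of degree at most $2nd$. A network
$A\in\mathcal N(n,d)$ has at most $nd$ edges, so we may take
$Q(x)=\prod_{f:A_f=1}(x-x_f)^2$. Then $\sum_e\fit_eQ(x_e)=\sum_eA_eQ(x_e)=0$,
and $\fit$ vanishes off the edges of $A$. Lagrange interpolation polynomials on
these edges show that $\fit_e=A_e$ on each of them.
\end{proof}

\section{Construction of the Network}
\label{sec:construction}

Fix a model $V$ of dimension $p$. The network will be the union of a small base
network and a main part that follows a prescribed pattern.

A \emph{template} is a weighted network $W$ with entries in $(0,1]$ on the $2L$
nodes $(r,a)$, where $r$ is a group and $a\in\{1,\dots,L\}$ is a \emph{type}.
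Let $W^*$ be its fit (\ref{eq:mp}), and put $R=W-W^*$. All group degrees of $R$
are zero. Also $0<W^*\le L$, so $|R|\le L$ entrywise. Given types
$z_1,\dots,z_n$ for the nodes and a $2L\times2L$ matrix $H$, define the
$n\times n$ matrix
\[
H^z_{ij}=H\bigl((g_i,z_i),(g_j,z_j)\bigr).
\]
The product form of (\ref{eq:mp}) shows that $\log W^{*z}\in V_0$ for every $z$.

\subsection{A Base Network with a Diffuse Fit}

The first step finds a network whose fit puts little mass on large entries.

\begin{lemma}
\label{lem:base}
For each $\delta\in(0,1/2)$ there are $c_1,\lambda_1\in(0,1)$ and $D_1$ with the
following property. Suppose that $\lambda\le\lambda_1$, $\lambda n\ge D_1$ and
$p\le c_1m_0$, where $m_0=\lambda n^2$. Then there is a simple network $A_0$
with all group degrees at most $\lambda n/2$ and at least $(1-\delta)m_0$ edges,
whose fit $\Gamma=\fit_V(A_0)$ satisfies
\[
\Gamma\bigl(\{e:\Gamma_e>\sqrt\lambda\}\bigr)\le\delta m_0 .
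\]
\end{lemma}

\begin{proof}
Put $\kappa=\delta/5$ and $c_1=\kappa^2/8$. Include each off-diagonal dyad
independently with probability $(1-\kappa)\lambda$. Then delete simultaneously
all edges $(i,j)$ for which $\dout_{i,g_j}$ or $\din_{j,g_i}$ exceeds
$\lambda n/2$, and call the result $A_0$. By Chebyshev's inequality, an included
edge is deleted with probability at most $\lambda n/(\kappa\lambda n/2-1)^2$.
For large $D_1$, at least $(1-\delta)m_0$ edges therefore remain with
probability at least $3/4$. At most $m_0$ remain, by the degree bound.

Let $\mathcal S$ be the family of sets $\{e:F_e>0\}$ with $F\in V$. Its VC
dimension is at most $p$. For small $\lambda_1$, Sauer's lemma \citep{sauer}
gives
\[
|\mathcal S|\le(3n^2/p)^p\le\bigl(3/(c_1\lambda)\bigr)^{c_1m_0}
\le\lambda^{-2c_1m_0}.
\]
If $|S|\le\lambda^\kappa n^2$, the number of included dyads in $S$ has mean at
most $\lambda^\kappa m_0$. By Chernoff's bound, it reaches $\kappa m_0$ with
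probability at most
$(3\lambda^\kappa/\kappa)^{\kappa m_0}\le\lambda^{\kappa^2m_0/2}$. A union bound
over $\mathcal S$ leaves a failure probability of at most
$\lambda^{\kappa^2m_0/4}<1/4$. We may thus fix an $A_0$ that has the required
number of edges, and at most $\kappa m_0$ edges in each $S\in\mathcal S$ with
$|S|\le\lambda^\kappa n^2$.

Now take $S=\{e:\Gamma_e>\lambda^{1-\kappa}\}$. This set belongs to
$\mathcal S$: approximate $\Gamma$ by $\exp(F)$, raise the threshold slightly,
and recall that $V$ contains the constants. Since $\|\Gamma\|_1\le m_0$, we have
$|S|\le\lambda^\kappa n^2$. Write $\ell=\log(1/\lambda)$. The quantity
$\log(\Gamma_e/\lambda)$ is at most $\kappa\ell$ off $S$, and at most
$\ell+\Gamma_e$ on $S$. Lemma \ref{lem:fit}(a) gives
\[
\langle\Gamma,\log(\Gamma/\lambda)\rangle
=\langle A_0,\log(\Gamma/\lambda)\rangle\le2\kappa\ell m_0+m_0 .
\]
Because $x\log(x/\lambda)\ge-\lambda$ for all $x\ge0$, the left side is at least
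$(\ell/2)\,\Gamma(\{\Gamma_e>\sqrt\lambda\})-m_0$. The mass in question is
therefore at most $(4\kappa+4/\ell)m_0$, which is at most $\delta m_0$ for small
$\lambda_1$.
\end{proof}

Let $T$ be the orthogonal projection onto $V$, and let $t_e=T\one_{\{e\}}$.
These vectors are nonzero because $V$ contains the constants. Define
\begin{equation}
Z=\bigl\{T(\theta\circ\Gamma):\ |\theta_e|\le1\text{ for all }e\bigr\}
=\sum_{e:\Gamma_e>0}[-\Gamma_e,\Gamma_e]\,t_e .
\label{eq:zonotope}
\end{equation}
This zonotope spans a space $U$ of dimension $q\le p$. An error in the
sufficient statistics that lies in $Z$ can be absorbed by changing $\Gamma$ to
$(1+\theta)\circ\Gamma$, which is still nonnegative. The next two lemmas place
our two sources of error in $Z$.

\subsection{Hiding the Latent Types}

The first error is the difference between the template and its mixed-propensity
fit. It is almost invisible to $V$ when the types are random. Moment bounds are
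used in a related way by \citet{malykhin} to show that certain systems of
functions are far from every low-dimensional space.

\begin{lemma}
\label{lem:hide}
There is a set $E_1$ in the support of $\Gamma$, with $\Gamma(E_1^c)\le p$, such
that the following holds. Let $E\subseteq E_1$ be a set of off-diagonal dyads on
which $\Gamma_e\le\tau$. If $z_1,\dots,z_n$ are independent and uniform on
$\{1,\dots,L\}$, then with probability at least $1-1/n$,
\[
T(\Gamma\circ\one_E\circ R^z)\in\bigl(13L^2\sqrt\tau\,\log n\bigr)Z .
\]
\end{lemma}

\begin{proof}
For $\Gamma_e>0$, put $a_e=\Gamma_et_e$. By the theorem of \citet{lewis} for
subspaces of $\ell_1$, there is an inner product $(\cdot,\cdot)$ on $U$, with
norm $|\cdot|$, such that the unit vectors $u_e=a_e/|a_e|$ satisfy
\begin{equation}
\sum_e(u_e,y)\,a_e=y\qquad\text{for all }y\in U.
\label{eq:lewis}
\end{equation}
Taking the trace gives $\sum_e|a_e|=q$. Let $E_1$ consist of the dyads in the
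support of $\Gamma$ with $|a_e|\le\Gamma_e$. Then $\Gamma(E_1^c)\le q$.

Let $y=T(\Gamma\circ\one_E\circ R^z)=\sum_{f\in E}R^z_fa_f$. By
(\ref{eq:lewis}), it suffices to bound
\[
\xi_e=(u_e,y)=\sum_{f\in E}(u_e,a_f)\,R^z_f
\]
for every $e$. On $E$ we have $|a_f|\le\tau$, so (\ref{eq:lewis}) also gives
\[
\sum_{f\in E}(u_e,a_f)^2\le\tau\sum_f|a_f|\,(u_e,u_f)^2=\tau .
\]
The group degrees of $R$ vanish, so $R^z_{ij}$ has mean zero given $z_i$, and
also given $z_j$. Terms from different unordered pairs $\{i,j\}$ are thus
uncorrelated, and $\mathbb E\,\xi_e^2\le2L^2\tau$.

A sum $\xi$ of functions of two coordinates each, on the uniform product space
$\{1,\dots,L\}^n$, satisfies the hypercontractive inequality
$(\mathbb E|\xi|^t)^{1/t}\le tL\,(\mathbb E\,\xi^2)^{1/2}$ for $t\ge2$
\citep[Chapter 10]{odonnell}. Take $t=3\log n$. By Markov's inequality,
$|\xi_e|$ exceeds $3tL\sqrt{2L^2\tau}\le13L^2\sqrt\tau\log n$ with probability
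at most $3^{-t}\le n^{-3}$. There are at most $n^2$ dyads.
\end{proof}

\subsection{Rounding to a Simple Network}

The second error comes from replacing weights by edges. We use the following
form of Lemma 1.4 of \citet{karingula}, which is derived in the appendix.

\begin{lemma}
\label{lem:komlos}
Let $K=-K$ be a compact convex set with nonempty interior. Let $v_1,\dots,v_J$
be vectors with $\vol(K\setminus(K+6v_j))<\frac13\vol(K)$ for every $j$. Then
$\sum_j\pm v_j\in K$ for some choice of signs.
\end{lemma}

For $K$ a multiple of $Z$, most dyads satisfy this hypothesis, because the
volume of a zonotope is a homogeneous polynomial in its weights. The volume of a
zonotope also serves as a potential in the sparsification theorem of
\citet{reis}. That theorem produces weighted edges, whereas we need every weight
to be 0 or 1.

\begin{lemma}
\label{lem:round}
There is a set $E_2$ in the support of $\Gamma$, with $\Gamma(E_2^c)\le40p$,
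such that the following holds. Let $X$ have entries in $[0,1]$ and vanish off
$E_2$, and fix any partition of the dyads. Then there is a 0--1 matrix $A_1$,
vanishing wherever $X$ does, such that
\[
T(A_1-X)\in\tfrac12Z,\qquad
|A_1(C)-X(C)|\le20\quad\text{for every part }C.
\]
\end{lemma}

\begin{proof}
For nonnegative weights $w$ on the support of $\Gamma$, the zonotope
$\sum_e[-w_e,w_e]t_e$ has $q$-dimensional volume
\[
v(w)=2^q\sum_{|I|=q}\bigl|\det(t_e)_{e\in I}\bigr|\prod_{e\in I}w_e
\]
\citep{shephard}. This polynomial is affine in each variable and homogeneous of
degree $q$. The numbers $\omega_e=\partial_ev(\Gamma)/v(\Gamma)$ are
nonnegative, and $\sum_e\Gamma_e\omega_e=q$ by Euler's identity. Let $E_2$
consist of the dyads in the support of $\Gamma$ with $\omega_e\le1/40$. Then
$\Gamma(E_2^c)\le40q$.

Put $K_1=\frac12Z$. Both $K_1$ and $K_1+6t_e$ lie in $K_1+[0,6]t_e$. The latter
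is a translate of $\frac12(Z+[-6,6]t_e)$, and so has volume
$(1+6\omega_e)\vol(K_1)$. Hence
\[
\vol\bigl(K_1\setminus(K_1+6t_e)\bigr)\le6\omega_e\vol(K_1).
\]
Add one coordinate for each part of the partition, and let $K$ be the product of
$K_1$ with an interval $[-20,20]$ in each new coordinate. Let $v_e$ be $t_e$
together with the unit vector of the part containing $e$. For $e\in E_2$,
translation by $6v_e$ loses at most a fraction $6/40+6/40<1/3$ of $K$. By Lemma
\ref{lem:komlos}, every subset of these vectors has a signed sum in $K$.

We now round one binary digit at a time, as in \citet{lovasz}. Suppose that all
entries of $X$ are multiples of $2^{-b}$, with $b\ge1$. Choose such signs for
the entries that are odd multiples, and add $\pm2^{-b}$ to those entries. All
entries become multiples of $2^{-(b-1)}$ in $[0,1]$, zeros are unchanged, and
$\sum_eX_ev_e$ moves by an element of $2^{-b}K$. Repeating this gives a 0--1
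matrix $A_1$ with $\sum_e(A_1-X)_ev_e\in K$. For general $X$, approximate from
below by dyadic matrices. There are finitely many possible $A_1$, and $K$ is
closed, so one of them works in the limit.
\end{proof}

\subsection{Frequency of Diffusion Paths}

Given types $z$, let $C_{sb}$ be the set of nodes of group $s$ and type $b$. We
measure how closely a weighted network $B$ follows a $2L\times2L$ matrix $H$ by
\[
\dev(B,H)=\sum_i\sum_{s,b}\Bigl|\sum_{j\in C_{sb}}B_{ij}
-\frac{d}{4L}H\bigl((g_i,z_i),(s,b)\bigr)\Bigr| .
\]
Changing $B$ to $B'$ changes this quantity by at most $\|B-B'\|_1$. Put
\[
\sigma_k=\frac{n}{2L}\Bigl(\frac{d}{4L}\Bigr)^k .
\]

\begin{lemma}
\label{lem:count}
Suppose that $B$ has column sums at most $d$, that $\dev(B,H)\le\gamma nd$, and
that each $|C_{sb}|$ is within $\gamma n$ of $n/(2L)$. Then
\[
\bigl|P^{(k)}_{rs}(B)/\sigma_k-P^{(k)}_{rs}(H)\bigr|=O(\gamma),
\]
where the constant depends only on $H$ and $k$.
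\end{lemma}

\begin{proof}
For $f\in\R^{2L}$, write $f^z_i=f(g_i,z_i)$. The definition of $\dev$ gives
\[
\Bigl\|Bf^z-\frac{d}{4L}(Hf)^z\Bigr\|_1\le\gamma nd\,\|f\|_\infty .
\]
Multiplication by $B$ increases the $\ell_1$ norm of a vector by a factor of at
most $d$. Applying the display to $f=H^j\one_s$ for $0\le j<k$ and telescoping,
we get
\[
\Bigl\|B^k\one_s-\Bigl(\frac{d}{4L}\Bigr)^k(H^k\one_s)^z\Bigr\|_1=O(\gamma nd^k).
\]
Sum over the nodes of group $r$ and use the bound on the class sizes.
\end{proof}

\section{Model Size}
\label{sec:size}

\subsection{Small Extensions Inherit Every Error}

We first show that a discrepancy between a template and its mixed-propensity fit
carries over to all models with few parameters.

\begin{theorem}
\label{thm:transfer}
For every template $W$, integer $k_0\ge1$ and $\epsilon>0$, there are $c>0$ and
$d_0$ with the following property. If $d_0\le d\le n/(\log n)^5$, and
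$V\supseteq V_0$ is a model with $\dim V\le cnd$, then some
$A\in\mathcal N(n,d)$ satisfies
\[
\Bigl|\frac{P^{(k)}_{rs}(A)}{\sigma_k}-P^{(k)}_{rs}(W)\Bigr|\le\epsilon,
\qquad
\Bigl|\frac{P^{(k)}_{rs}(\fit_V(A))}{\sigma_k}-P^{(k)}_{rs}(W^*)\Bigr|\le\epsilon
\]
for all groups $r,s$ and all $1\le k\le k_0$.
\end{theorem}

\begin{proof}
Constants in $O(\cdot)$ depend only on $W$ and $k_0$. We fix a small
$\delta\in(0,1/2)$, and then take $d_0$ large in terms of $\delta$ and $W$. This
also makes $n$ large. Put
\[
\lambda=\frac{\delta d}{2n},\qquad m_0=\lambda n^2=\frac{\delta nd}{2},\qquad
c=\frac{\delta}{2}\min(c_1,\delta),
\]
with $c_1$ from Lemma \ref{lem:base}. Then $\lambda\le(\log n)^{-5}$ and
$p=\dim V\le\min(c_1,\delta)\,m_0$.

\medskip\noindent\emph{The base.}
Take $A_0$ and $\Gamma$ from Lemma \ref{lem:base}, and let $M=\Gamma/\delta$.
Since $V\supseteq V_0$, all group degrees of $M$ are at most $d/4$. Also
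$\|M\|_1\ge(1-\delta)nd/2$.

Let $E$ be the set of off-diagonal dyads in $E_1\cap E_2$ that are not edges of
$A_0$ and have $\Gamma_e\le\sqrt\lambda$. For large $d_0$ we have $n\le m_0$ and
$2\sqrt\lambda\le\delta$, so
\[
\Gamma(E^c)\le41p+\delta m_0+(n+m_0)\sqrt\lambda\le43\,\delta m_0 .
\]
Thus $M(E^c)=O(\delta nd)$. The matrix $M'=M\circ\one_E$ has entries at most
$\sqrt\lambda/\delta\le1$, and
\begin{equation}
\sum_{i,s}\Bigl|\dout_{i,s}(M')-\frac d4\Bigr|=\frac{nd}{2}-\|M'\|_1=O(\delta nd).
\label{eq:deficit}
\end{equation}

\medskip\noindent\emph{The types.}
Nothing so far depends on the types, so we may draw them independently and
uniformly. For large $d_0$, each of the following holds with probability at
least $3/4$.
\begin{itemize}
\item[(i)] $T(M'\circ R^z)\in\frac12Z$. This follows from Lemma \ref{lem:hide}
with $\tau=\sqrt\lambda$, because
$\lambda^{1/4}\log n\le(\log n)^{-1/4}$.
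\item[(ii)] Each $|C_{sb}|$ is within $\delta n$ of $n/(2L)$.
\item[(iii)] $\sum_{i,s,b}\bigl|\sum_{j\in C_{sb}}M'_{ij}-\dout_{i,s}(M')/L\bigr|
\le\delta nd$. Here each of the $2Ln$ differences has mean zero and variance at
most $\sum_{j\in s}(M'_{ij})^2\le d/4$, so Markov's inequality applies.
\end{itemize}
Fix types that satisfy all three, and put $X=M'\circ W^z$ and
$X^*=M'\circ W^{*z}$. By (iii) and (\ref{eq:deficit}),
\begin{equation}
\dev(X,W)=O(\delta nd),\qquad\dev(X^*,W^*)=O(\delta nd).
\label{eq:dev}
\end{equation}

\medskip\noindent\emph{The network.}
Apply Lemma \ref{lem:round} to $X$, with the sets $\{i\}\times C_{sb}$ as the
parts, and let $A=A_0+A_1$. This network is simple, because $A_1$ is supported
on $E$. Since $TA_0=T\Gamma$ and $T(A_1-X)\in\frac12Z$,
\[
TA=T\bigl(X+(1+\theta)\circ\Gamma\bigr)\qquad\text{for some }|\theta|\le\tfrac12 .
\]
Group degrees are determined by the projection onto $V\supseteq V_0$. As
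$X\le M$, those of $A$ are at most $(1+3\delta/2)d/4\le d/2$. Hence
$A\in\mathcal N(n,d)$. For $d\ge1/\delta$, we also have
\begin{equation}
\dev(A,W)\le\dev(X,W)+40Ln+m_0=O(\delta nd).
\label{eq:devA}
\end{equation}

\medskip\noindent\emph{The fit.}
By (i), $T(X-X^*)\in\frac12Z$, and so $T(A_1-X^*)\in Z$. It follows that
$TA=TY$, where
\[
Y=X^*+(1+\theta')\circ\Gamma\qquad\text{for some }|\theta'|\le1 .
\]
The matrix $Y$ is nonnegative, so $A$ and $Y$ have the same fit $\fit$.

We compare this fit with $\Lambda=M\circ W^{*z}$. That matrix belongs to
$\mathcal M(V)$, because $\Gamma\in\mathcal M(V)$ and $\log W^{*z}\in V_0$. Its
support is that of $\Gamma$, which contains the support of $Y$. Moreover,
\[
Y-\Lambda=M\circ\bigl(\delta(1+\theta')-\one_{E^c}\circ W^{*z}\bigr).
\]
The entries of $W^*$ are bounded above and away from zero. Therefore
\[
\sum_{e:\Lambda_e>0}\frac{(Y_e-\Lambda_e)^2}{\Lambda_e}
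=O\bigl(\delta^2\|M\|_1+M(E^c)\bigr)=O(\delta nd).
\]
Both $\|Y\|_1$ and $\|\Lambda\|_1$ are $O(nd)$, so Lemma \ref{lem:fit}(b) gives
$\|\fit-\Lambda\|_1=O(\sqrt\delta\,nd)$. Since
$\|\Lambda-X^*\|_1=O(\delta nd)$, equation (\ref{eq:dev}) yields
\begin{equation}
\dev(\fit,W^*)=O(\sqrt\delta\,nd).
\label{eq:devfit}
\end{equation}
The column sums of $\fit$ equal those of $A$, and so are at most $d$. Apply
Lemma \ref{lem:count} to (\ref{eq:devA}) and (\ref{eq:devfit}), using (ii). Both
errors in the statement are $O(\sqrt\delta)$, which is at most $\epsilon$ for
small $\delta$.
\end{proof}

\subsection{The Number of Parameters Needed Beyond Length 2}

\begin{theorem}
\label{thm:main}
For every $k_0\ge3$ and $\epsilon>0$, there are $c>0$ and $d_0$ with the
following property. If $d_0\le d\le n/(\log n)^5$, and $V\supseteq V_0$ is a
model with $\dim V\le cnd$, then some $A\in\mathcal N(n,d)$ satisfies
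\[
\rho^{(k)}(A)\ge1-\epsilon,\qquad\rho^{(k)}(\fit_V(A))\le-1+\epsilon
\qquad\text{for all }3\le k\le k_0 .
\]
Consequently, fix $k\ge3$ and a tolerance $\alpha\in[0,2)$. For $d$ between a
constant depending on $k$ and $\alpha$ and $n/(\log n)^5$, the least dimension
of a model $V\supseteq V_0$ that predicts $\rho^{(k)}(A)$ within $\alpha$ for
every $A\in\mathcal N(n,d)$ on which it is defined is $\Theta(nd)$.
\end{theorem}

\begin{proof}
Take the bottleneck of Section \ref{sec:examples}, with $\eta$ so small that the
prediction in (\ref{eq:bottleneck}) is at most $-1+\epsilon/3$. Replace its zero
entries by a small positive number to obtain a template $W$. The fit
(\ref{eq:mp}) is continuous at the bottleneck, because all four block totals are
positive. The denominators in (\ref{eq:assort}) are positive for the bottleneck
and for its fit. We can therefore arrange that
\[
\rho^{(k)}(W)\ge1-\frac{2\epsilon}{3},\qquad
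\rho^{(k)}(W^*)\le-1+\frac{2\epsilon}{3}\qquad(3\le k\le k_0).
\]
Assortativity is unchanged by scaling the table of path counts, and is
continuous in that table. Theorem \ref{thm:transfer}, with a small enough error,
now gives the first claim. For the second, choose $\epsilon$ with
$2-2\epsilon>\alpha$ for the lower bound, and use Proposition
\ref{prop:memorize} for the upper bound.
\end{proof}

\noindent\textit{Remark 1.} The failure does not depend on the dead ends of the
bottleneck. Apply Theorem \ref{thm:transfer} to the regular network of Section
\ref{sec:examples}, with its zero entries made slightly positive. For any
$\beta\in[-1,1]$, each small extension then has a network with
$\rho^{(1)}\approx\rho^{(2)}\approx0$ and $\rho^{(3)}\approx\beta$, on which it
predicts $\rho^{(3)}\approx0$.

\medskip\noindent\textit{Remark 2.} The classes $\mathcal N(n,d)$ grow with $d$.
For $d>n/(\log n)^5$, the theorem therefore gives a lower bound of order
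$n^2/(\log n)^5$. We do not claim that this is tight. The logarithms are needed
only in the application of Lemma \ref{lem:hide}, apart from the requirement that
$d/n$ be small.

\medskip\noindent\textit{Remark 3.} The features must be fixed in advance.
Following the use of degree products by \citet{adriaens}, one can observe $A$
and then add to $V_0$ the four features
$F^{rs}_{ij}=\din_{i,r}(A)\,\dout_{j,s}(A)$. The resulting fit has the group
degrees of $A$, so
\[
P^{(3)}_{rs}(\fit)=\langle\fit,F^{rs}\rangle=\langle A,F^{rs}\rangle=P^{(3)}_{rs}(A).
\]
This two-stage procedure is not maximum likelihood in a family chosen before the
data. By Theorem \ref{thm:main}, no fixed log-linear extension with $o(nd)$
parameters can imitate it in the stated range of $d$.

\section{Conclusion}

The mixed-propensity model is the smallest Poisson log-linear model that always
matches paths of length 2. For sparse directed networks with two equal groups,
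we have shown that adding fixed features does not extend this guarantee to
length 3, even approximately, until their number is comparable to the number of
edges. At that size a model can reproduce the entire network. The accuracy at
length 3 that \citet{jahani} observe thus reflects the structure of their
networks, and a general guarantee needs something beyond a small family of fixed
features, such as observed features or latent types.

The result concerns the worst case. The network that we construct depends on the
model, and we have not optimized the constants $c$ and $d_0$. It would be useful
to know whether a similar barrier appears at a greater path length for models
whose features may depend on the observed group degrees.

\section{Appendix}

\subsection{Signed Sums in a Convex Body}

Lemma 1.4 of \citet{karingula} states the following. Let $\mu$ be a finitely
supported probability distribution on $\R^D$. Suppose that the total variation
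distance between $\mu$ and its translate by $6v_j$ is at most $1/3$ for
$j=1,\dots,J$. Then, for some signs, the mean of $\mu$ plus $\sum_j\pm v_j$ lies
in the convex hull of the support of $\mu$.

\begin{proof}[Proof of Lemma \ref{lem:komlos}]
Identify the ambient space with $\R^D$, and suppose first that the $v_j$ are
rational. Let $\mu_h$ be uniform on $K\cap h^{-1}\mathbb Z^D$, where $h$ is a
multiple of all their denominators. This distribution has mean zero. As
$h\to\infty$, its distance from its translate by $6v_j$ tends to
$\vol(K\setminus(K+6v_j))/\vol(K)<1/3$. For large $h$, the cited lemma gives a
signed sum in $K$.

For real vectors, the strict hypothesis persists under close rational
approximation. One choice of signs works along a subsequence of such
approximations, and $K$ is closed.
\end{proof}

\subsection{Conventions for Counting Paths}

\citet{jahani} do not allow a path to use the same edge twice. In a network in
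$\mathcal N(n,d)$, at most $k^2nd^{k-1}$ paths of length $k$ do so, since the
step that repeats an edge is determined by the earlier steps. This is
$O(\sigma_k/d)$, and can be absorbed in Theorem \ref{thm:transfer} by increasing
$d_0$.

For a Poisson network with mean $\Lambda$, the expected number of paths from $r$
to $s$ that use $k$ distinct edges is exactly $P^{(k)}_{rs}(\Lambda)$, because
the $j$th factorial moment of a Poisson variable is the $j$th power of its mean.
The variance of this number is at most the expected number of pairs of such
paths that share an edge. Each pair forms one of boundedly many connected
patterns with at most $2k-1$ edges. If the row and column sums of $\Lambda$ are
at most $d$, summing along a spanning tree, and bounding every other entry by
$d$, shows that each pattern has expected count at most $nd^{2k-1}$. The
standard deviation is thus $O(\sigma_k/\sqrt{nd})$. The conclusions of Theorem
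\ref{thm:transfer} and the first part of Theorem \ref{thm:main} about the fit
therefore also hold, with probability tending to one as $n\to\infty$, for a
network sampled from it.

\end{document}
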